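# Factor-Two Replay Buffers for General Metric Streams: Linear Memory Suffices, and 2k − 2 Examples Are Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract**—Replay-based continual learners keep a small buffer that should stay close to every example seen so far. Luo, Chen, Zhou and Gong bound the selection bias of such a buffer by its covering radius, and they maintain the buffer by repeated greedy $k$-center selection. One greedy call is within a factor 2 of the optimal $k$-center radius $\gamma_k^*$, but their bound for repeated calls grows with time. This paper determines how much of the factor-2 guarantee can be kept on a stream. We study one-pass rules with bounded memory, which access a fixed general metric through distances to buffered examples. For $k\ge2$, no such rule has a factor below 2. We prove that factor exactly 2 requires replaying at least $2k-2$ examples, even for randomized rules with arbitrarily large finite memory. This number is tight when the memory may be doubly exponential in $k$. We then construct a deterministic rule that stores only $O(k)$ examples, with a large absolute constant, and whose buffer always has radius at most $2\gamma_k^*$. The memory needed for factor 2 is therefore $\Theta(k)$. Earlier streaming algorithms for general metrics output $k$ centers with factor $2+\varepsilon$, and their memory diverges as $\varepsilon\to0$.

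**Index Terms**—Continual learning, Streaming data, Memory buffer, Covering radius, $k$-center, Lower bound.

## 1 Introduction

A continual learner cannot keep its whole history, so it replays a few stored examples. Luo et al. [12] analyze this practice for noisy streams with distribution shift. One term of their generalization bound is the selection bias of the buffer. They control it by the *covering radius*, the largest distance from a past example to the buffer.

Their method, CNLDD, applies the greedy $k$-center algorithm to each new batch, and again to the union of the result with the old buffer. The motivation is that the greedy algorithm is within a factor 2 of optimal [7]. That guarantee concerns a single call, which sees all the points it must cover. In Lemma 1 of [12], the radii of successive calls add up. Theorem 4 of [12] obtains a radius of $\gamma\log(t+1)$ by assuming that the calls at time $t$ return $\gamma/t$-covers, which a buffer of fixed size cannot supply in general.

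This raises the question of whether any bounded buffer can keep the factor 2 against the *entire* history, and at what cost. Known streaming algorithms for general metrics do not answer it. They reach $2+\varepsilon$ by trying a grid of radii, and their memory grows without bound as the grid is refined [8], [13].

We answer the question for one-pass rules that see a fixed general metric only through distances to buffered examples. Let $\gamma_k^*$ be the best radius achievable by $k$ examples in hindsight. The results are as follows.

- **An exact lower bound.** For $k\ge2$, a rule with finite memory and radius at most $2\gamma_k^*$ must be allowed to replay $2k-2$ examples, even if it is randomized (Theorem 1). A deterministic rule with $2^{2^{O(k)}}$ memory attains this number (Theorem 2).
- **A buffer of optimal order.** A deterministic rule storing fewer than $3\cdot10^6\,k$ examples keeps radius at most $2\gamma_k^*$ on every stream (Theorem 3). Its size does not depend on the stream length, the dimension, or the range of distances.
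- **A selection-bias bound without accumulation.** For independent examples with a shared Lipschitz posterior, a bounded Lipschitz loss, and small loss at each buffered example, the radius $\gamma\log(t+1)$ is replaced by $2\gamma_k^*$ (Corollary 1).

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 states the lower bounds. Section 5 describes the linear-size rule, Section 6 gives its guarantees, and Section 7 concludes. The proofs are collected in the supplementary material.

## 2 Related Work

Two lines of work are relevant: covering buffers in learning, and $k$-center clustering on streams.

### 2.1 Covering Buffers

Sener and Savarese [14] relate the loss on a dataset to the covering radius of a selected subset. Luo et al. [12] carry this argument over to a buffer that is reselected at every timestep. Jung et al. [10] study a similar repeated greedy rule for continual anomaly detection.

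Both [10] and [12] bound the final radius by a sum of per-step radii. Neither obtains a constant factor against the optimum in hindsight.

### 2.2 Streaming $k$-Center

Offline, factor 2 is achieved by farthest-first selection [7] and by a threshold method [9]. In one pass, the doubling algorithm of Charikar et al. [5] has factor 8 with $k$ stored centers. McCutchen and Khuller [13] and Guha [8] obtain $2+\varepsilon$ with $O(k\varepsilon^{-1}\log\varepsilon^{-1})$ points, and a course exercise of Assadi [1] asks for $O(k/\varepsilon)$. Finer covers are possible with memory exponential in the doubling dimension [4].

On the negative side, Guha [8] shows that factors below 2 need space linear in the stream length. He also gives lower bounds for algorithms that must estimate the radius of each cluster. Braverman et al. [2] prove a barrier at factor 2 for $k$-median with extra centers.

To our knowledge, no earlier one-pass algorithm attains factor exactly 2 in general metrics for all $k$ with memory depending only on $k$, even with extra centers.

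We borrow three ideas. The basic step of our rules is threshold greedy selection [9]. Deleting an intermediate copy among parallel copies of an algorithm follows smooth histograms [3]. Choosing the distances of a point after it has been forgotten is a standard lower-bound device, used for example in [6].

## 3 Preliminaries

### 3.1 Problem Definition

Features $x_1,x_2,\dots$ arrive from a space with a fixed metric $d$, and $\mathcal S$ denotes the points seen so far. As in CNLDD, labels are stored with their features but play no role in selection. We write $d(x,A)=\min_{y\in A}d(x,y)$.

**Definition 1 (Covers and Separated Sets).** For $A\subseteq\mathcal S$, let
$$\operatorname{rad}(A)=\max_{x\in\mathcal S}d(x,A),\qquad \gamma_k^*=\min_{A\subseteq\mathcal S,\ |A|\le k}\operatorname{rad}(A).$$
The set $A$ is an *$r$-cover* if $\operatorname{rad}(A)\le r$. It is *$r$-separated* if any two of its points are at distance at least $r$.

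**Definition 2 (Buffer Rule).** A buffer rule of *capacity* $M$ holds a set $\mathcal M$ of at most $M$ past points and unlimited side information. When $x$ arrives, the rule learns the distances from $x$ to $\mathcal M$, and nothing else about $x$. It selects a new buffer inside $\mathcal M\cup\{x\}$ and names a *replay set* $\mathcal R\subseteq\mathcal M$. The rule may be randomized, in which case the stream is fixed before its coins are drawn.

The replay set may be the whole buffer. With batches of size $n$, the update of CNLDD is a buffer rule of capacity $M+n$.

Our upper bounds hold in every metric, including the Euclidean metric used in [12]. Our lower bounds concern rules that work for all metrics. They do not cover rules that exploit Euclidean structure.

### 3.2 Separated Sets as Certificates

We use two standard observations [7], [9].

**Fact 1.** Let $V\subseteq\mathcal S$ be $r$-separated.

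(a) If $|V|>k$, then $r\le2\gamma_k^*$.

(b) If $|V|=k$ and $r>2\gamma_k^*$, then $\operatorname{rad}(V)\le2\gamma_k^*$.

Indeed, $\mathcal S$ splits into at most $k$ clusters of diameter at most $2\gamma_k^*$. In (a), some cluster contains two points of $V$. In (b), every cluster contains exactly one.

## 4 Theoretical Study

### 4.1 The Best Possible Factor

We first record the known barrier at 2 (compare [2], [8]) in the form needed for buffers.

**Proposition 1.** *Let $k\ge2$ and $\delta>0$. For every buffer rule of finite capacity, there is a metric stream on which $\operatorname{rad}(\mathcal M)\ge2\gamma_k^*>0$ with probability at least $1-\delta$.*

### 4.2 The Number of Replayed Examples

Offline, $k$ examples suffice for factor 2. On a stream, almost twice as many are needed.

**Theorem 1 (Lower Bound).** *Let $k\ge2$, $s\ge1$ and $n\ge1$ be integers, and let $0\le\varepsilon<1/(6n)$. Suppose that on every finite metric stream, a buffer rule of capacity $M$ ends with*
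$$|\mathcal R|\le2k-2-s\qquad\text{and}\qquad\operatorname{rad}(\mathcal R)\le(2+\varepsilon)\gamma_k^*$$
*with probability at least $2/3$. Then $M\ge sn/3$. In particular, no rule of finite capacity achieves factor 2 with at most $2k-3$ replayed examples.*

The proof builds two streams that look the same to the rule. The first forces it to replay $k-1$ late examples. In the second, some forgotten points are far from all later points that the rule holds, which forces $k-1$ early examples. The rule must serve both streams with one replay set.

The count cannot be increased.

**Theorem 2 (Tightness).** *For every $k\ge2$, there is a deterministic buffer rule of capacity $2^{2^{O(k)}}$ such that $|\mathcal R|\le2k-2$ and $\operatorname{rad}(\mathcal R)\le2\gamma_k^*$ after every arrival of every metric stream.*

The next two sections reduce the capacity to $O(k)$, at the cost of a constant factor in the number of replayed examples.

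## 5 The Proposed Threshold Tree Buffer

For a threshold $b$, the threshold greedy algorithm keeps each arriving point that is farther than $b$ from all kept points. Running it for all real thresholds at once would give factor 2. The runs form a tree, since two thresholds behave alike until some point separates them. This tree can be arbitrarily large.

We can shrink the tree by deleting a run and letting a run with a lower threshold take over its range. The cover stays valid, but its points need not be separated at the higher thresholds, so the certificate of Fact 1 is lost. The Threshold Tree Buffer (TTB) repairs this by giving the lower run a *reserve* of separated points from a higher run. It adds the reserve to the cover only after the lower run has grown enough to pay for it.

### 5.1 Tracks

Set $\Lambda=64$ and $\kappa=17\Lambda^2$. The state is a sequence of *tracks* $1,\dots,m$ with thresholds $b_1<\dots<b_m$, and we put $b_{m+1}=\infty$. Tracks are renumbered after insertions and deletions. Track $i$ has:

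- a list $K_i$ of $n_i$ *entries*, each holding one stream point;
- a set $P_i$ of points, its *reserve*;
- an integer $q_i\ge n_i$, its *quota*.

Appending to a list creates a new entry, while copying a list shares its entries. The same point may occur in several entries.

An entry is either *greedy* or *spare*. A greedy entry has a *tag* $t$, and its point is farther than $t$ from all earlier points of the list. Some entries are *marked* when they are created.

A track is *open* if $P_i=\emptyset$. In that case $q_i=n_i$ and its last entry is marked. Otherwise it is *closed*, and $q_i>n_i$.

Let $i\wedge j$ be the number of entries shared by $K_i$ and $K_j$, and define
$$D(i,j)=n_i+n_j-2(i\wedge j),\qquad o_j=n_j-\big((j-1)\wedge j\big)\quad(j\ge2).$$
Thus $D$ is the distance between the ends of two lists in the tree of entries, and $o_j$ counts the entries of $K_j$ that are not in $K_{j-1}$.

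### 5.2 The Buffer Update

A pair $(a,c)$ with $1\le a\le c-2$ and $c<m$ is *prunable* if $o=o_{c+1}\ge1$ and
$$o/4\ \le\ D(a,c)\ \le\ \Lambda o-D(c,c+1).\tag{1}$$

**Algorithm 1** Threshold Tree Buffer

```
Start with one open track: threshold 0, list (x_1).
   Its entry is marked and greedy, with tag ∞.
For each later point x:
  For each track i that existed before x, with e := d(x, K_i) > b_i:
    If i is open:
      [Split]   If e < b_{i+1}, insert directly above i a copy of i
                with threshold e.
      [Extend]  Append x to K_i as a marked greedy entry with tag b_i.
                Set q_i := n_i.
    Else:
      [Wait]    Append x to K_i as an unmarked greedy entry with tag b_i.
      [Reopen]  If n_i = q_i, append the points of P_i as spare entries
                and mark the last one. Set P_i := ∅ and q_i := n_i.
  [Drop]  If some n_i > κk, delete tracks 1,...,i for the largest such i.
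  While some pair (a,c) is prunable, with o := o_{c+1}:
      [Prune]   P_a := points of the last ⌈o/4⌉ greedy entries of K_{c+1}.
                q_a := (a ∧ (c+1)) + 4Λ²o.
                Delete tracks a+1,...,c-1.
  The buffer is the set of points in all lists and reserves.
```

## 6 Theoretical Analysis of the Threshold Tree Buffer

The first lemma shows that every track keeps both a cover and a certificate. Items (I3) and (I4) are what allow a certificate to be rebuilt after pruning.

**Lemma 1 (Invariants).** *After every arrival, each $K_i$ is a $b_i$-cover. After every operation, each track $i$ satisfies the following, for both choices $(r,\nu)\in\{(b_i,n_i),\,(b_{i+1},q_i)\}$.*

- **(I1)** *If $i<m$, then $|P_i|\le D(i,i+1)$.*
- **(I2)** *$K_i\cup P_i$ contains a $b_{i+1}$-separated set of size at least $(q_i+|P_i|)/\kappa$.*
- **(I3)** *For each marked position $v$ of $K_i$, the first $v$ entries contain an $r$-separated set of size at least $(2v-\nu)/\kappa$.*
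- **(I4)** *Let $j>i$ and $u=i\wedge j$. Every greedy entry of $K_j$ with tag less than $r$ lies at position at most $u+(\nu-u)/(4\Lambda)$.*

The second lemma shows that a tree that cannot be pruned is not much larger than its longest list.

**Lemma 2 (Size).** *If no pair is prunable, then $T:=n_1+\sum_{j\ge2}o_j\le14\max_i n_i$.*

Together they give the main upper bound.

**Theorem 3 (Factor 2 with Linear Memory).** *For every $k\ge1$, TTB is a deterministic buffer rule of capacity $42\kappa k<3\cdot10^6\,k$. After every arrival of every metric stream,*
$$\operatorname{rad}(\mathcal M)\le\operatorname{rad}(K_1)\le2\gamma_k^*.$$
*Moreover, for each $1\le k'\le k$, it can name a list with at most $\kappa k'$ points and radius at most $2\gamma_{k'}^*$.*

By Theorems 1 and 3, for $k\ge2$ the least capacity that achieves factor 2 lies between $2k-2$ and $3\cdot10^6\,k$.

We now return to the selection bias of [12]. Let $N$ examples have arrived by time $t$, and let $\mathbb D_{1:t}$ be the average of their clean distributions. For a predictor $f$, let $Gap(f)$ be the absolute difference between its average clean loss on the buffer and its risk under $\mathbb D_{1:t}$.

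**Corollary 1 (Selection Bias).** *Assume that the examples are independent and share a $\lambda^P$-Lipschitz clean posterior $P(y|x)$ over $C$ classes. Their feature distributions may differ arbitrarily. Assume that $\ell(f(x),y)\in[0,\overline L]$ is $\lambda^\ell$-Lipschitz in $x$ for every predictor considered, and put $L_f(x)=\sum_yP(y|x)\,\ell(f(x),y)$.*

*Run TTB, let $M=42\kappa k$, and fix $t$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f$ for which both the average clean buffer loss and $\max_{x\in\mathcal M}L_f(x)$ are at most $\xi$ satisfies*
$$Gap(f)\le\xi+2\gamma_k^*\,(\lambda^\ell+\lambda^P\overline LC)+\overline L\,\frac{M\ln(eN)+\ln(1/\delta)}{N}.$$

Unlike Theorem 4 of [12], this bound assumes nothing about per-step radii. Its condition on $L_f$ is stronger than the average-loss condition stated there. We need it because one buffered point may represent a large part of the stream.

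## 7 Conclusion and Future Work

For one-pass rules in general metrics, the factor 2 of offline greedy selection can be kept forever with $\Theta(k)$ memory. For $k\ge2$ the factor cannot be lowered with finite memory, and attaining it requires exactly $2k-2$ replayed examples when any finite capacity is allowed.

The constant in Theorem 3 is not optimized and is too large for practical buffers, and we report no experiments. It remains open whether $2k-2$ replayed examples can be combined with memory polynomial in $k$, and how the lower bounds change for Euclidean data.

---

# Supplementary Material

## A Proofs of Theoretical Results

### A.1 Proof of Proposition 1

Present $N>\max\{k,M/\delta\}$ points at pairwise distance 2. Some point $g$ among them is then buffered with probability at most $M/N<\delta$.

End the stream with a point $h$ at distance 2 from $g$ and distance 1 from all other points. All distances lie in $[1,2]$, so they form a metric. The centers $g,h$ and the bound $N>k$ give $\gamma_k^*=1$. Any buffer without $g$ has radius at least 2. □

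### A.2 Proof of Theorem 1

Put $\eta=1/n$ and $r_i=2+i\eta$ for $0\le i\le n$. Let $N$ be a large integer.

**Clouds.** A *cloud* is a set of $N$ points that arrive consecutively. The first cloud $A_0$ has level 0 and belongs to no row. It is followed by clouds $A_{i,c}$ of level $i\in\{1,\dots,n\}$ and row $c\in\{1,\dots,k-2\}$, in lexicographic order of $(i,c)$.

Two distinct points of the same row are at distance 2. Any other two distinct cloud points, of levels $i$ and $i'$, are at distance $r_{\max\{i,i'\}}$.

**Stream I.** Draw $i^*$ uniformly from $\{1,\dots,n\}$ and put $r=r_{i^*-1}$. Let $L$ be the set of points of level less than $i^*$. Let $H_c$ be the set of points of row $c$ with level at least $i^*$. After the clouds, present $h_0,\dots,h_{k-2},z$, with
$$d(h_0,y)=\tfrac r2\ \ (y\in L),\qquad d(h_c,y)=\tfrac r2\ \ (y\in H_c,\ c\ge1),$$
$$d(h_0,z)=\tfrac r2+\tfrac\eta4,\qquad d(z,y)=r+\tfrac\eta4\ \ (y\in L).$$
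All other distances involving these final points equal 3.

**Stream II.** Draw *ghosts* $g_0\in A_0$ and $g_c\in A_{i^*,c}$ for $c\ge1$, uniformly and independently. Modify Stream I in two ways. Put distinct ghosts at distance 1. Put each ghost at distance 3 from every non-ghost that arrives after the ghost's cloud.

**Both streams are metric.** All distances lie in $[1,3]$. A triangle inequality can therefore fail only if two sides shorter than 2 meet at a vertex. That vertex must be some $h_c$ or a ghost.

- At $h_0$, the third side is at most $r$ if both ends are in $L$. It equals $r+\eta/4$ if one end is $z$.
- At $h_c$ with $c\ge1$, the third side is $2\le r$.
- At a ghost, all three sides equal 1.

The inequality holds in each case.

**What each stream requires.** In Stream I, the centers $h_0,\dots,h_{k-2},z$ give $\gamma_k^*\le r/2$. Since $3\varepsilon/2<\eta/4$, a successful replay set has radius less than $r+\eta/4$. To cover $z$ and each $h_c$, it must meet each of the $k-1$ sets
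$$\{z,h_0\},\qquad H_c\cup\{h_c\}\quad(1\le c\le k-2).\tag{2}$$

In Stream II, the centers $h_0,\dots,h_{k-2},g_0$ give $\gamma_k^*\le r/2+\eta/4\le3/2$. A successful replay set has radius at most $r+\eta/2+3\varepsilon/2<r_{i^*}$. If it contains no ghost, then to cover the ghosts it must meet each of the $k-1$ sets
$$A_0,\qquad A_{1,c}\cup\dots\cup A_{i^*,c}\quad(1\le c\le k-2).\tag{3}$$

**Coupling.** Run the rule on both streams with the same coins. In the run on Stream I, let $E$ be the event that no ghost is in the buffer just after its own cloud has been processed. In the same run, let $X$ be the number of buffered points of level $i^*$ after the last cloud.

Until the final points arrive, this run depends neither on $i^*$ nor on the ghosts. Hence
$$\Pr(\text{not }E)\le(k-1)M/N,\qquad\mathbb E X\le M/n.$$

Every modified distance joins a ghost to a point that arrives after that ghost's cloud. On $E$, induction over the arrivals shows that no such distance is observed. The two runs then name the same set $\mathcal R$, and it contains no ghost.

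Suppose that $E$ holds and both runs succeed. In at least $k-2-X$ rows, $\mathcal R$ has no point of level $i^*$, so by (3) it has a point of that row in $L$. These points, a point of $A_0$, and the points required by (2) are all distinct. Thus $|\mathcal R|\ge2k-2-X$, which forces $X\ge s$.

Both runs succeed with probability at least $1/3$. Markov's inequality now gives
$$\frac13\le\frac{(k-1)M}{N}+\frac{M}{sn}.$$
Letting $N\to\infty$ yields $M\ge sn/3$. When $\varepsilon=0$, this holds for every $n$, which is impossible for finite $M$. □

### A.3 Proof of Theorem 2

A *cell* is a triple $([\alpha,\beta),G,W)$, with $0\le\alpha<\beta\le\infty$, such that
$$W\subseteq G,\qquad|G|\le2|W|-1,\qquad G\text{ is an }\alpha\text{-cover},\qquad W\text{ is }\beta\text{-separated}.$$
Shrinking the interval preserves these properties.

A *report* at level $\rho$ is a pair $V\subseteq Q$ such that $|Q|\le2|V|-2$, the set $V$ is $\rho$-separated, and $Q$ is a $\rho$-cover when the report is issued.

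**Claim.** For each $j\ge0$ there is a procedure $\Pi_j$ that can be started at any time from a cell $([\alpha,\beta),G,W)$. It maintains a nondecreasing *level* $\rho\in[\alpha,\beta]$, initially $\alpha$, and at most $N_j$ cells whose intervals partition $[\rho,\beta)$. Here $N_0=1$ and $N_j=(N_{j-1}+1)^2$. In addition:

1. Each cell $(J',G',W')$ has $W\subseteq W'$ and $|W'\setminus W|\le j$. Only the highest cell can have $W'=W$, and then $G'=G$.
2. Each increase of $\rho$ comes with a report at the new level, with $W\subseteq V$ and $|V|=|W|+j+1$.

**Base case.** When $x$ arrives and $\min\{d(x,G),\beta\}>\rho$, the procedure $\Pi_0$ raises $\rho$ to this value and reports $(W\cup\{x\},G\cup\{x\})$. While $\rho<\beta$, its only cell is $([\rho,\beta),G,W)$.

**Inductive step.** Let $j\ge1$. The procedure keeps a number $\sigma$, initially $\alpha$, and some *lower subroutines*, initially none. If $\sigma<\beta$, it also keeps:

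- a set $Z$, initially empty, which receives each arriving point that is farther than $\sigma$ from $G\cup Z$;
- an *upper subroutine* $\Pi_{j-1}$, started from $([\sigma,\beta),G,W)$.

Every arrival is passed to all subroutines. The restart described below ensures that $|Z|\le j$.

Let $\rho^+$ be the level of the upper subroutine. The *upper cells* are the cells of that subroutine and, if $\rho^+>\sigma$, the triple
$$([\sigma,\rho^+),\ G\cup Z\cup V^+,\ V^+),$$
where $V^+$ comes from its latest report. This triple is a cell. Indeed, $G\cup Z$ is a $\sigma$-cover, $V^+$ is $\rho^+$-separated, and
$$|G\cup Z\cup V^+|\le(2|W|-1)+j+j=2|V^+|-1.$$
There are at most $N_{j-1}+1$ upper cells, and their intervals partition $[\sigma,\beta)$.

Suppose that an arrival $x$ would make $|Z|=j+1$. Then $(W\cup Z\cup\{x\},\,G\cup Z\cup\{x\})$ is a report at level $\sigma$, which we call an *overflow report*. Before processing $x$, take the current upper cells, discard all subroutines, and restart as follows.

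- From each upper cell with $W'\ne W$, start a lower subroutine $\Pi_{j-|W'\setminus W|}$.
- If an upper cell has $W'=W$, set $\sigma$ to its left endpoint, empty $Z$, and start a new upper subroutine from it. Otherwise set $\sigma=\beta$.

Then process $x$. Since $j\ge1$, there is no second overflow.

Let $\rho$ be the maximum of $\alpha$ and the levels of all overflow reports and all reports of lower subroutines so far. Each such report has $W\subseteq V$ and $|V|=|W|+j+1$, which gives item 2.

The cells of $\Pi_j$ are the upper cells and the cells of the lower subroutines, intersected with $[\rho,\beta)$. A threshold leaves these cells only when a report is issued above it, so their intervals partition $[\rho,\beta)$. Item 1 holds by construction. The number of cells is at most $(N_{j-1}+1)+(N_{j-1}+1)N_{j-1}=N_j$. This proves the claim.

**The rule.** After $x_1$, run $\Pi_{k-2}$ from $([0,\infty),\{x_1\},\{x_1\})$. Each procedure keeps only its latest report. All stored sets have at most $2k$ points, and each $\Pi_j$ has at most $N_{j-1}+2$ subroutines. The capacity is therefore $2^{2^{O(k)}}$.

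The reports of $\Pi_{k-2}$ have $|V|=k\ge2$, so $\rho$ is finite. The lowest cell thus supplies a $\rho$-cover $G'$ with $|G'|\le2k-3$. If $\rho=0$, name $G'$. Otherwise let $(V,Q)$ be the latest report, and distinguish two cases.

- *Every point since the report was within $\rho$ of $Q$.* Name $Q$. If $\rho\le2\gamma_k^*$, its radius is at most $2\gamma_k^*$ because it is a $\rho$-cover. If $\rho>2\gamma_k^*$, the same bound follows from Fact 1(b), since $V\subseteq Q$.
- *Some later point was farther than $\rho$ from $Q$.* That point and $V$ form a $\rho$-separated set of size $k+1$. Hence $\rho\le2\gamma_k^*$, and we name $G'$. □

### A.4 Proof of Lemma 1

**Structure of the lists.** We first note three properties.

**(S1)** The entries shared by two different lists form a common prefix that ends at a marked entry. For $i<j<l$, we have $i\wedge l=\min\{i\wedge j,\,j\wedge l\}$.

Sharing arises only in Split, which copies a list ending at a mark and places the copy next to the original. This preserves both statements, as do appends and deletions. In particular, $D$ is a distance in a tree and satisfies the triangle inequality.

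**(S2)** After any marked position of a list, at least half of the remaining entries are greedy.

We check below that Prune leaves $q_a-n_a\ge|P_a|\ge1$. Each block of spare entries is therefore directly preceded by at least as many unmarked greedy entries. Only the last entry of the block is marked.

**(S3)** Track $m$ is open and $n_m=1$.

Since $b_{m+1}=\infty$, the top track is copied before it is extended. Drop and Prune never delete or close it.

**Covers.** If a track does not append $x$, then $d(x,K_i)\le b_i$. A copy made by Split has a larger threshold than its original, and that threshold equals its distance to $x$. No surviving list loses an entry. So each $K_i$ is a $b_i$-cover after every arrival.

Invariants (I1)–(I4) hold initially. Both (I3) and (I4) become weaker when $r$ decreases or $\nu$ increases. We check each operation.

**Split.** The original and the copy have the same list and quota, and both have empty reserves. Their thresholds and next thresholds are at most the old $b_{i+1}$, so they inherit the invariants. For any lower track, (I4) is the same toward the copy as toward the original. Between the original and the copy, (I4) is trivial because they share all entries.

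**Extend, Wait and Reopen.** These operations decrease none of $n_i$, $q_i$ and $D$, and they enlarge no reserve. A new greedy entry has tag $b_i$, which is at least $b_{h+1}$ for every $h<i$. Hence (I1) and (I4) persist, and so does (I3) at old marks.

In Extend, the preceding test ensures that $d(x,K_i)\ge b_{i+1}$ for the current value of $b_{i+1}$. So $x$ can join the separated set of (I2), while $q_i$ grows by one. Wait and Reopen leave $q_i+|P_i|$ unchanged and remove no point from $K_i\cup P_i$. Thus (I2) persists.

At a new mark we have $v=n_i=q_i$ and $P_i=\emptyset$, so (I3) follows from (I2).

**Drop.** The invariants of a track involve only that track and higher ones, so they are unaffected.

**Prune.** We use the numbering before the deletion. Put
$$j=c+1,\qquad o=o_j,\qquad u=a\wedge j,\qquad u'=c\wedge j,\qquad q=u+4\Lambda^2o.$$
By (S1), $u=\min\{a\wedge c,u'\}$. If $u=a\wedge c$, then $n_a-u$ and $n_c-u$ are at most $D(a,c)$. If $u=u'$, then $n_c-u\le D(c,j)$ and $|n_a-n_c|\le D(a,c)$. In both cases, (1) gives
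$$n_a,\ n_c\ \le\ u+\Lambda o.\tag{4}$$
In particular, $q-n_a\ge\lceil o/4\rceil\ge1$, as needed for (S2). Also $q\ge n_c$.

*The reserve.* By (S2), at least $o/2$ entries of $K_j$ after position $u'$ are greedy. At least $\lceil o/4\rceil$ of them lie beyond position $u'+o/4$. So all entries chosen for $P=P_a$ lie beyond that position.

By (4), $(n_c-u')/(4\Lambda)\le o/4$. Applying (I4) to track $c$ with $(b_c,n_c)$ shows that the chosen entries have tags at least $b_c$. Their points are therefore farther than $b_c$ from one another and from the first $u$ points of $K_j$. In particular, $|P|=\lceil o/4\rceil$.

Only track $a$ changes. Its next threshold becomes $b_c$ and its quota becomes $q$. It remains to verify (I1) and (I2) for this track, and (I3) and (I4) for the pair $(b_c,q)$.

*(I1).* The integer $D(a,c)$ is at least $o/4$, so it is at least $|P|$.

*(I2).* The first $u$ entries are shared by $K_a$, $K_c$ and $K_j$, and position $u$ is marked. By (I3) for track $c$ with $(b_c,n_c)$, they contain a $b_c$-separated set $W$ with
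$$\kappa|W|\ge2u-n_c\ge u-\Lambda o.\tag{5}$$
The union $W\cup P$ is disjoint and $b_c$-separated. Since $(\kappa-1)/4\ge4\Lambda^2+\Lambda$,
$$\kappa|W\cup P|\ \ge\ u-\Lambda o+(\kappa-1)\frac o4+|P|\ \ge\ q+|P|.$$

*(I3).* For a mark $v\le u$, use (I3) for track $c$ and $n_c\le q$. For a mark $v>u$, inequality (4) gives
$$2v-q\le u+2\Lambda o-4\Lambda^2o\le u-\Lambda o,$$
so the set $W$ in (5) suffices.

*(I4).* Let $l\ge c$ and $w=a\wedge l$. Consider a greedy entry of $K_l$ at position $p$ with tag less than $b_c$. If $l>c$, put $w'=c\wedge l$. Then (I4) for track $c$ gives
$$p\le w'+\frac{n_c-w'}{4\Lambda}\le n_c.\tag{6}$$
If $l=c$, then $p\le n_c$ trivially.

Suppose first that $w\ge u$. Then
$$p\le n_c\le u+\Lambda o=u+\frac{q-u}{4\Lambda}\le w+\frac{q-w}{4\Lambda}.$$
Suppose instead that $w<u$. Since $a\wedge c\ge u$, we have $l>c$, and (S1) gives $w'=w$. The required bound then follows from (6) and $n_c\le q$. □

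### A.5 Proof of Lemma 2

Let $H=\max_in_i$ and $\Delta_i=D(i,i+1)$. We have $o_{i+1}\le\Delta_i$ and $\Delta_i=2o_{i+1}+n_i-n_{i+1}$. Summing the latter identity gives
$$\sum_{i<m}\Delta_i\le2T.\tag{7}$$

Consider the indices $j\ge2$ with $o_j\ge1$. Let $a(j)$ be the largest $a$ with $1\le a\le j-3$ and $D(a,j-1)\ge o_j/4$. Put $a(j)=0$ if there is none. Then
$$D(i,j-1)<o_j/4\qquad\text{whenever }a(j)<i\le j-3.\tag{8}$$

**Indices with the same $a(j)$.** Suppose that $a(j)=a(j')$ and $j\le j'-3$. Both $j-1$ and $j$ lie in the range of (8) for $j'$. Hence
$$o_j\le\Delta_{j-1}\le D(j-1,j'-1)+D(j,j'-1)<o_{j'}/2.$$
Splitting indices by their residue modulo 3 gives three geometrically bounded sums. So every nonempty set $J$ of indices with a common value of $a(j)$ satisfies
$$\sum_{j\in J}o_j\le6\max_{j\in J}o_j.\tag{9}$$
In particular, the indices with $a(j)=0$ contribute at most $6H$ to $T$.

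**Indices with $a=a(j)\ge1$.** The pair $(a,j-1)$ is not prunable, so
$$\Lambda o_j<D(a,j-1)+\Delta_{j-1}\le\Delta_a+D(a+1,j-1)+\Delta_{j-1}.$$
The middle term on the right equals $\Delta_{j-2}$ if $a=j-3$. Otherwise it is less than $o_j/4$, by (8). Thus $60\,o_j<\Delta_a+\Delta_{j-2}+\Delta_{j-1}$, and at least one of the following holds:
$$o_j\le\frac{\Delta_{j-2}+\Delta_{j-1}}{24},\qquad\qquad o_j\le\frac{\Delta_{a(j)}}{36}.$$

By (7), indices of the first kind contribute at most $4T/24=T/6$. By (9) and (7), indices of the second kind contribute at most $\sum_a6\Delta_a/36\le T/3$. Adding $n_1\le H$, we obtain $T\le7H+T/2$, that is, $T\le14H$. □

### A.6 Proof of Theorem 3

**Radius.** Initially $b_1=0$, and only Drop changes $b_1$. When Drop is applied to track $i$, we have $n_i>\kappa k$. By (I2), more than $k$ stream points are $b_{i+1}$-separated, and $b_{i+1}$ becomes the new $b_1$.

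These points remain in $\mathcal S$. Fact 1(a) therefore gives $b_1\le2\gamma_k^*$ at all times. By Lemma 1, $K_1$ is a $b_1$-cover.

**Capacity.** After Drop, every list has at most $\kappa k$ entries. Each Prune deletes a track and changes no surviving list, so the loop ends with no prunable pair. By Lemma 2, the lists then hold at most $T\le14\kappa k$ distinct entries.

By (I1) and (7), the reserves hold at most $2T$ points. The buffer thus has at most $42\kappa k$ points, each of which was already buffered or has just arrived.

**Smaller $k'$.** Let $i$ be the largest index with $n_i>\kappa k'$, or let $i=0$ if there is none. By (S3), $i<m$. The list $K_{i+1}$ has at most $\kappa k'$ entries and is a $b_{i+1}$-cover.

If $i\ge1$, then (I2) and Fact 1(a) give $b_{i+1}\le2\gamma_{k'}^*$. If $i=0$, then $b_1\le2\gamma_k^*\le2\gamma_{k'}^*$. □

### A.7 Proof of Corollary 1

We combine the Lipschitz argument of [12], [14] with a sample-compression union bound [11]. Put $\theta=(M\ln(eN)+\ln(1/\delta))/N$. The claim is trivial if $\theta\ge1$, so assume $\theta<1$. Let $\mu$ be the feature marginal of $\mathbb D_{1:t}$.

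Fix a nonempty index set $I$ with $|I|\le M$, and condition on the points $x_I$. Define
$$R_I=\inf\{R\ge0:\ \mu(d(\cdot,x_I)>R)\le\theta\}.$$
Then $\mu(d(\cdot,x_I)>R_I)\le\theta\le\mu(d(\cdot,x_I)\ge R_I)$.

The events $d(x_i,x_I)\ge R_I$ for $i\notin I$ are independent, and their probabilities sum to at least $N\theta-M$. Therefore
$$\Pr(\operatorname{rad}(x_I)<R_I)\le e^{M-N\theta}=\delta N^{-M}.$$
There are at most $N^M$ sets $I$. So with probability at least $1-\delta$,
$$\mu\big(d(\cdot,\mathcal M)>\operatorname{rad}(\mathcal M)\big)\le\theta.$$

The function $L_f$ is Lipschitz with constant $\lambda=\lambda^\ell+\lambda^P\overline LC$. By Theorem 3, it is at most $\xi+2\lambda\gamma_k^*$ at every point within $\operatorname{rad}(\mathcal M)$ of the buffer. Elsewhere it is at most $\overline L$.

The risk is thus at most $\xi+2\lambda\gamma_k^*+\overline L\theta$, and so is the average buffer loss. Both are nonnegative, so their absolute difference obeys the same bound. □

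## B Computational Complexity Analysis

TTB evaluates one distance per buffered point at each arrival, which is $O(k)$ evaluations. It uses these values only in comparisons.

Each Split is followed by an Extend of the original track, so different tracks end at different entries. Hence $m\le T=O(k)$ after each arrival. With the lists stored as a tree, the whole state takes $O(k)$ words, where a word holds a point, a distance, a pointer or a counter.

An arrival at most doubles the number of tracks, and each Prune removes at least one. The update time is therefore polynomial in $k$ and independent of the stream length.
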